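# Preemptive scheduling with rejection and time windows: a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preemptive scheduling of $n$ jobs with release dates and deadlines on $m$ machines. Jobs may migrate, and each job may be rejected at a penalty. The objective is the total penalty, with or without the makespan added.

For identical and for uniformly related machines, with $m$ part of the input and all numbers encoded in binary, the best performance guarantee attainable in polynomial time is $\Theta(\log n)$, unless P = NP. The upper bound follows from a general theorem on networks: the problem of choosing a cheapest set of sinks that absorbs a given load has an $(8\ln N+6)$-approximation algorithm, where $N$ is the number of nodes, whatever the loads and capacities. In contrast, for every $\delta>0$ it is NP-hard to approximate the scheduling problem within $2^{\log^{1-\delta}n}$ on two unrelated machines. The same holds for open shops with $m$ part of the input.

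**Key words.** scheduling – preemption – rejection – late jobs – network flow – approximation algorithm – inapproximability

## 1. Introduction

Suppose that $n$ jobs are offered to $m$ parallel machines $M_1,\dots,M_m$. Job $j$ comes with a *window* $[r_j,d_j]$ and a *penalty* $e_j$, and it needs $p_{ij}$ time units if it runs entirely on $M_i$. The machines may be identical ($P$, with $p_{ij}=p_j$), uniformly related ($Q$, with $p_{ij}=p_j/s_i$), or unrelated ($R$, with arbitrary and possibly infinite $p_{ij}$). *Restricted assignment* is the case $p_{ij}\in\{p_j,\infty\}$. In an open shop ($O$), job $j$ instead has an operation of length $p_{ij}\ge0$ on each machine $M_i$. All finite data are nonnegative integers encoded in binary.

Each job is either rejected or processed completely within its window. Processing may be interrupted and continued later, possibly elsewhere. At no time may a machine handle two jobs, or a job occupy two machines. We write $\alpha\,|\,r_j,\bar d_j,pmtn\,|\,\mathrm{Rej}$ for the problem of minimizing the total penalty of the rejected jobs in environment $\alpha$. This is the classical problem $\alpha\,|\,r_j,pmtn\,|\sum w_jU_j$ of minimizing the weighted number of late jobs. The objective $\mathrm{Rej}+C_{\max}$ also charges the makespan of the accepted jobs.

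Hoogeveen, Skutella & Woeginger [10] classified the objective $\mathrm{Rej}+C_{\max}$ for jobs without windows. In their models, scheduling a given set of jobs is easy, and the whole difficulty lies in deciding what to reject. This remains true when the jobs have windows, but much less is known about the decision. For one machine, Lawler [14] gave a pseudo-polynomial algorithm, and Pruhs & Woeginger [18] gave a fully polynomial time approximation scheme (FPTAS). Du, Leung & Wong [8] proved NP-hardness for two identical machines. Sitters [19] proved strong NP-hardness for arbitrarily many unrelated machines.

For identical machines *without release dates*, Bansal & Batra [2], improving on Moseley [17], obtained a constant guarantee, even for general completion costs. Megow & Zondervan [16] and Karakostas & Kolliopoulos [12] have recently approximated the weight of the *accepted* jobs in the presence of windows. Guarantees for that objective do not bound the ratio of the rejected weights.

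**Approximability.** We determine the order of the best possible guarantee on identical and uniformly related machines. We also show that unrelated machines and open shops are much harder. Table 1 compares the results with those of [10].

**Table 1.** Approximability of $\mathrm{Rej}+C_{\max}$. The last column also holds for $\mathrm{Rej}$. Lower bounds assume P ≠ NP, and $\delta>0$ is arbitrary.

| Environment | Without windows [10] | With windows |
|---|---|---|
| Identical or uniformly related, $m$ part of input | FPTAS | $\Theta(\log n)$ |
| Restricted assignment, $m$ part of input | 1.58, APX-hard | $\Theta(\log n)$ |
| Unrelated, fixed $m\ge2$ | FPTAS | not within $2^{\log^{1-\delta}n}$ |
| Unrelated or open shop, $m$ part of input | 1.58, APX-hard | not within $2^{\log^{1-\delta}n}$ |

In particular, the constant guarantee of [2] cannot be extended to release dates unless P = NP.

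The constants in our two logarithmic bounds do not match, and the reductions for identical and unrelated machines use exponentially large processing times. We leave open whether a constant guarantee is possible on identical machines when $m$ is fixed or the data are polynomially bounded. We do not treat open shops with fixed $m$.

**Networks.** On identical and uniformly related machines, feasibility is a flow problem [9, 11]. Wolsey's greedy algorithm for submodular covering [21] therefore has guarantee $1+\ln\sum_jp_j$. To our knowledge, this is the closest earlier bound.

The dependence of that algorithm on the numbers is real. Take one machine and the common window $[0,2^k]$. Offer jobs of lengths $2^{k-1},\dots,2,1,1$ with penalty 1, and one job of length $2^k$ with penalty 3. The greedy algorithm pays $n-1$, although a penalty of 3 suffices.

Our main positive result removes this dependence for every network. It also applies to simultaneous source location, where Andreev, Garrod, Golovin, Maggs & Meyerson [1] obtained a guarantee logarithmic in the total demand; see also Bar-Ilan, Kortsarz & Peleg [3]. The algorithm gives each node its own numerical scale and works on all scales at once. The key fact is that nearly tight cuts which are feasible in pairs are nearly feasible all together.

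**Organization of the paper.** Section 2 proves the theorem on networks, and Section 3 applies it to scheduling. The three reductions behind the lower bounds are in Section 4.

## 2. Overloaded networks

A *network* consists of a set $V$ of $N$ nodes, an integer capacity $c(u,v)\ge0$ for each ordered pair of nodes, and an integer balance $b(v)$ for each node. A positive balance is a load that must be disposed of. A node with negative balance can absorb up to $-b(v)$ units. We extend $b$, $c$ and similar functions to sets by summation. The *slack* of $X\subseteq V$ is
$$\sigma(X)=c(X,V\setminus X)-b(X).$$
A set is *overloaded* if its slack is negative, and it is *safe* if it has no overloaded subset. By the max-flow min-cut theorem, $Y$ is safe if and only if all load in $Y$ can be absorbed or sent out of $Y$.

**Sink Selection**

*Input:* A network, a set $J\subseteq V$ such that $V\setminus J$ is safe, and positive integer costs $e_j$ for $j\in J$.

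*Goal:* Find $R\subseteq J$ such that $V\setminus R$ is safe.

*Measure:* The cost $e(R)$, which is to be minimized.

Thus $R$ is feasible if and only if it meets every overloaded set. We fix an optimal solution $R^*$, of cost $\mathrm{OPT}$.

Put $d(X,Y)=c(X,Y)+c(Y,X)$. Counting arcs gives the standard identity
$$\sigma(X)+\sigma(Y)=\sigma(X\cap Y)+\sigma(X\cup Y)+d(X\setminus Y,\,Y\setminus X).\tag{1}$$
In particular, $\sigma$ is submodular. One minimum cut computation minimizes $\sigma$ over all sets that contain some prescribed nodes and avoid others. Hence we can compute the *overload*
$$\Delta(W)=\max_{X\subseteq W}\,(-\sigma(X))$$
of any set $W$. It is nonnegative and nondecreasing, and it vanishes exactly on the safe sets. Applying (1) to two maximizers shows that $\Delta$ is supermodular. Consequently, for all $W,S\subseteq V$,
$$\Delta(W)-\Delta(W\setminus S)\le\sum_{j\in S}\bigl(\Delta(W)-\Delta(W\setminus\{j\})\bigr).\tag{2}$$

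The first lemma uses the exact form of (1), and not only submodularity.

**Lemma 1.** *Let $Y_1,\dots,Y_k$ be sets of slack at most $\lambda$ such that $Y_i\cup Y_l$ is safe for all $i$ and $l$. Then $\Delta(Y_1\cup\dots\cup Y_k)\le k(k-1)\lambda$.*

*Proof.* Since $\sigma(Y_i\cup Y_l)\ge0$, identity (1) gives
$$\sigma(Y_i\cap Y_l)+d(Y_i\setminus Y_l,\,Y_l\setminus Y_i)\le2\lambda.\tag{3}$$
Let $U_i=Y_1\cup\dots\cup Y_i$, with $U_0=\emptyset$, and consider any $X\subseteq U_k$. Put
$$X_i=(X\cap Y_i)\setminus U_{i-1},\qquad Z_i=Y_i\cap U_{i-1}.$$
We apply submodularity to $X\cap U_i$ and $U_{i-1}$, and then (1) to $Z_i\cup X_i$ and $U_{i-1}$. This yields
$$
\begin{aligned}
\sigma(X\cap U_i)-\sigma(X\cap U_{i-1})
&\ge\sigma(U_{i-1}\cup X_i)-\sigma(U_{i-1})\\
&=\sigma(Z_i\cup X_i)-\sigma(Z_i)-d(X_i,\,U_{i-1}\setminus Y_i).
\end{aligned}\tag{4}
$$
On the subsets of the safe set $Y_i$, the function $\sigma$ is nonnegative and submodular, and therefore subadditive. Hence
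$$\sigma(Z_i\cup X_i)\ge0\qquad\text{and}\qquad\sigma(Z_i)\le\sum_{l<i}\sigma(Y_i\cap Y_l).$$
Moreover, $X_i\subseteq Y_i\setminus Y_l$ for every $l<i$, so that
$$d(X_i,\,U_{i-1}\setminus Y_i)\le\sum_{l<i}d(Y_i\setminus Y_l,\,Y_l\setminus Y_i).$$
By (3), the right hand side of (4) is at least $-2(i-1)\lambda$. Summing over $i$ gives $\sigma(X)\ge-k(k-1)\lambda$. □

Suppose that some overloaded subset of $W$ contains the node $v$. The *core* of $v$ in $W$ is the intersection of all such subsets. The next lemma says that a small overload forces a nearly tight core. It resembles the way in which Tardos [20] identifies tight constraints from an approximate solution.

**Lemma 2.** *One can decide in polynomial time whether $v$ has a core $T$ in $W$, and compute it if so. It satisfies $\sigma(T)\le N\Delta(W)$.*

*Proof.* Existence is a minimum cut question. So is membership, because $u\notin T$ if and only if some overloaded subset of $W\setminus\{u\}$ contains $v$.

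The core is an intersection of at most $N$ overloaded subsets of $W$. If $A\subseteq W$, and $X\subseteq W$ is overloaded, then
$$\sigma(A\cap X)\le\sigma(A)+\sigma(X)-\sigma(A\cup X)\le\sigma(A)+\Delta(W).$$
The bound follows by intersecting the sets one at a time. □

We now describe a rounding procedure. It receives a budget $B\ge\mathrm{OPT}$ and a rational vector $x\ge0$ on $J$ with $\sum_je_jx_j\le B$. We set $x_v=0$ outside $J$. A set $Y$ is *light* if $x(Y)\le1/4$, and *heavy* otherwise.

Let $V'$ be the set of nodes $v$ with $x_v\le1/4$. For each $v\in V'$ the procedure maintains a light set $Y_v$ containing $v$. Initially $Y_v=\{v\}$. The *scale* of $v$ is $\lambda_v=\sigma(Y_v)$.

1. If $Y_u\cup Y_v$ is unsafe for some $u,v\in V'$, possibly with $u=v$, return this set and stop. Otherwise all scales are nonnegative.

2. For $v\in V'$, let $W_v=\{u\in V':\lambda_u\le\lambda_v\}$. Define
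$$\Phi(R)=\sum_{v\in V':\ \lambda_v>0}\frac{\Delta(W_v\setminus R)}{\lambda_v}.$$
Start with $R=\emptyset$. While $\Phi(R)>1/(2N)$, add to $R$ a node $j\in J$ with $e_j\le B$ that maximizes $(\Phi(R)-\Phi(R\cup\{j\}))/e_j$.

3. For each $v\in V'$, compute its core $T_v$ in $W_v\setminus R$, if there is one. If some core $T_v$ is light, replace $Y_v$ by $T_v$, discard $R$, and return to Step 1.

4. Use the greedy set covering algorithm to find $R'\subseteq J$ that meets all cores $T_v$ and all singletons $\{j\}$ with $j\notin V'$. Return $R\cup R'$.

A return to Step 1 takes time but adds no cost. Only the last set $R$ is paid for.

**Lemma 3.** *In polynomial time, the procedure returns either an unsafe set $Y$ with $x(Y)\le1/2$, or a feasible solution of cost at most $(8\ln N+6)B$.*

*Proof.* A set returned in Step 1 is a union of two light sets, as required.

Consider an execution of Step 2. The sets $Y_u$ with $u\in W_v$ cover $W_v$. They have slack at most $\lambda_v$, and their pairwise unions are safe. Lemma 1 gives
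$$\Delta(W_v)\le N^2\lambda_v.\tag{5}$$
Thus $\Phi(\emptyset)\le N^3$. Since $\Phi(R\cup R^*)=0$, inequality (2) implies
$$\sum_{j\in R^*}\bigl(\Phi(R)-\Phi(R\cup\{j\})\bigr)\ge\Phi(R).$$
As $e(R^*)\le B$, adding the chosen node $j$ multiplies $\Phi$ by at most $1-e_j/B\le\exp(-e_j/B)$. Before the last addition we have $\Phi>1/(2N)$, and the last node costs at most $B$. Step 2 therefore ends after at most $N$ additions, with
$$e(R)\le\bigl(1+\ln(2N^4)\bigr)B.\tag{6}$$

Suppose that $v$ has a core in Step 3. Then $W_v$ is unsafe, so $\lambda_v>0$ by (5). Lemma 2 and the stopping rule of Step 2 give
$$\sigma(T_v)\le N\Delta(W_v\setminus R)\le\lambda_v/2.$$
Each return to Step 1 thus replaces one positive integer scale by an integer at most half as large. The other scales do not change. Initially every scale is at most $C=c(V,V)+\sum_v|b(v)|$. Hence there are $O(N\log(C+2))$ returns, and the running time is polynomial.

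In Step 4 there are at most $N$ sets to be met, and all of them are heavy. So $4x$ is a fractional solution of this covering problem. Chvátal [5] showed that, with at most $N$ covering constraints, the greedy solution costs at most $1+\ln N$ times the fractional optimum. Thus $e(R')\le4(1+\ln N)B$. Together with (6), this gives the claimed cost.

Finally, suppose that an overloaded set $X$ avoids $R\cup R'$. Then $X$ is a nonempty subset of $V'$. Choose $v\in X$ of largest scale. We have $X\subseteq W_v\setminus R$, so the core $T_v$ exists and lies in $X$. This is impossible, because $R'$ meets $T_v$. □

It remains to supply the vector $x$. We use the round-or-cut approach of Carr, Fleischer, Leung & Phillips [4], with a progress argument of the perceptron type. Keep a list $\mathcal H$ of unsafe sets, initially empty. Let $x$ be the point of minimum Euclidean norm in the polyhedron
$$\Bigl\{x\in\mathbb R_{\ge0}^J:\ \sum_je_jx_j\le B,\quad x(Y)\ge1\text{ for all }Y\in\mathcal H\Bigr\}.\tag{7}$$
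This point can be computed exactly in polynomial time by convex quadratic programming [13]. Run the procedure on $x$. If it returns an unsafe set $Y$, add $Y$ to $\mathcal H$ and repeat.

For $B\ge\mathrm{OPT}$, the incidence vector of $R^*$ always lies in (7). Hence $\|x\|^2\le N$ throughout. Let $x'$ be the point computed after $Y$ has been added. It lies in the previous polyhedron, so $\langle x,x'-x\rangle\ge0$. Also $x'(Y)-x(Y)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\|x'\|^2\ge\|x\|^2+\|x'-x\|^2\ge\|x\|^2+\frac1{4N}.$$
After at most $4N^2$ additions to $\mathcal H$, we therefore obtain a feasible solution of cost at most $(8\ln N+6)B$.

For an arbitrary integer $B$, call the run *successful* if it delivers such a solution within the time bound just established. Every $B\ge\mathrm{OPT}$ is successful. If $V$ is safe, we output the empty set. Otherwise $B=0$ is unsuccessful, and binary search between $0$ and $e(J)$ finds a successful $B$ for which $B-1$ is unsuccessful. This $B$ is at most $\mathrm{OPT}$.

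**Theorem 1.** *Sink Selection has a deterministic polynomial time $(8\ln N+6)$-approximation algorithm.* □

After reversing the arcs, Theorem 1 gives the same guarantee for simultaneous source location [1] on $N$ nodes, with arbitrary demands, capacities and costs.

## 3. Identical and uniformly related machines

We may reject all jobs of penalty zero and ignore all jobs of length zero. The release dates and deadlines cut the time axis into fewer than $2n$ intervals $I_t$, of lengths $\ell_t$.

Consider uniformly related machines with speeds $s_1\ge\dots\ge s_m$, and put $s_{m+1}=0$. Only the $n$ fastest machines are needed, so we assume $m\le n$. We build the following network.

- Each job $j$ is a node with balance $p_j$.
- For each interval $I_t$ and each $i\le m$, there is a node $(t,i)$ with balance $-i(s_i-s_{i+1})\ell_t$.
- If $I_t\subseteq[r_j,d_j]$, the arc from $j$ to $(t,i)$ has capacity $(s_i-s_{i+1})\ell_t$. All other capacities are zero.

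Federgruen & Groenevelt [9] proved that a set of jobs has a feasible preemptive schedule if and only if its whole load can be absorbed in this network. They also construct the schedule from the flow in polynomial time.

Let $J$ be the set of job nodes, with the penalties as costs. The set $V\setminus J$ is safe, since it contains no positive balance. No arc enters a job node. Deleting a set $R$ of job nodes therefore does not change the slack of any subset of $V\setminus R$. It follows that $V\setminus R$ is safe if and only if the jobs outside $R$ can be scheduled.

Theorem 1 now applies with $N\le3n^2$. On identical machines only the nodes $(t,m)$ are needed. This is Horn's network [11], and it has $N\le3n$.

Restricted assignment is similar. A job with more than $n$ eligible machines may be confined to any $n$ of them, because at each moment the other jobs leave one of these free. So we may assume $m\le n^2$. The network has job nodes with balance $p_j$, nodes $(j,t)$ with balance zero for $I_t\subseteq[r_j,d_j]$, and nodes $(M_i,t)$ with balance $-\ell_t$. Arcs of capacity $\ell_t$ lead from $j$ to $(j,t)$, and from $(j,t)$ to $(M_i,t)$ for each eligible machine $M_i$.

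A flow assigns at most $\ell_t$ time units in $I_t$ to each job and to each machine. Every such assignment can be realized by a preemptive schedule in polynomial time [15]. The preceding argument applies with $N=O(n^3)$.

Finally, consider the objective $\mathrm{Rej}+C_{\max}$, and put $s_1=1$ if there are no speeds. For each power of two $T$ between $1/s_1$ and $2\max_jd_j$, intersect all windows with $[0,T]$, scale the data to integers, and run the algorithm. Also consider rejecting all jobs, and keep the best solution found. If an optimal schedule has makespan $C^*>0$, then some $T$ lies in $[C^*,2C^*]$. For this $T$ the optimal set of accepted jobs remains feasible. So the penalty is approximated as before, and the makespan is at most doubled.

**Theorem 2.** *The problems $Q\,|\,r_j,\bar d_j,pmtn\,|\,\mathrm{Rej}$ and $Q\,|\,r_j,\bar d_j,pmtn\,|\,\mathrm{Rej}+C_{\max}$ have deterministic polynomial time $O(\log n)$-approximation algorithms. The same holds under restricted assignment. On identical machines the guarantee is $8\ln n+15$.* □

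## 4. Negative results

Each reduction creates some number $k$ of *optional* jobs with penalty 1. All other jobs are *mandatory* and have penalty $k+1$. Rejecting all optional jobs will always be feasible, and rejecting nothing will never be. Hence we need only consider solutions that accept every mandatory job.

It also suffices to treat the objective $\mathrm{Rej}$. If all penalties are multiplied by $\lceil\max_jd_j/\gamma\rceil$, the makespan is at most $\gamma$ times the penalty of any solution. Here $\gamma>0$ may be arbitrarily small.

A job is *rigid* if it must run throughout its window. We use rigid mandatory jobs to block machines at prescribed times.

We begin with identical machines.

**Set Cover**

*Input:* Nonempty sets $S_1,\dots,S_k$ with union $\{1,\dots,q\}$.

*Goal:* Find a subfamily with the same union.

*Measure:* The number of sets in the subfamily.

Dinur & Steurer [7] proved that, for every $\varepsilon>0$, it is NP-hard to approximate Set Cover within $(1-\varepsilon)\ln s$ on instances of size $s$.

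Given such an instance, we take $m=q$ machines and put $L_h=(qk+1)^{q-h}$ for $h=1,\dots,q$. The time axis consists of $k$ consecutive *columns*. Column $a$ has one *slot* for each $h\in S_a$. This slot has *level* $h$ and length $L_h$. Let $n_h$ be the number of slots of level $h$, and let $\Lambda_h=\sum_{g<h}n_gL_g$. There are three kinds of jobs.

- In each slot of level $h$, there are $h-1$ rigid mandatory jobs with that slot as their window.
- Each set $S_a$ has a rigid optional job with column $a$ as its window.
- Each element $h$ has a mandatory job of length $\Lambda_h+L_h$. Its window is the whole time axis.

**Lemma 4.** *Rejecting the jobs of a subfamily leaves a feasible instance if and only if the subfamily is a cover.*

*Proof.* Suppose that the subfamily is a cover. In every slot of level $h$, run the $h-1$ blocking jobs and the jobs of the elements $h+1,\dots,q$. This leaves exactly one machine. It goes to the set job of the column, if that job is accepted. So far the job of element $h$ has received $\Lambda_h$ time units. It receives the remaining $L_h$ units in a slot of level $h$ whose set job is rejected.

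Conversely, suppose that element $h$ is uncovered. Consider the $q-h+1$ jobs of the elements $h,\dots,q$. Their total length is at least
$$(q-h+1)\Lambda_h+(q-h)n_hL_h+L_h.\tag{8}$$
In the slots of level below $h$, each of them receives at most $\Lambda_h$. In a slot of level $h$, the blocking jobs and the set job occupy $h$ machines. These slots therefore contribute at most $(q-h)n_hL_h$. The remaining slots contribute at most
$$qk\sum_{g>h}L_g=L_h-1.$$
The sum of these three amounts is smaller than (8). □

The number of jobs and the bit lengths of all numbers are polynomial in $s$, and $m\le s$. This proves the lower bound that matches Theorem 2.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate $P\,|\,r_j,\bar d_j,pmtn\,|\,\mathrm{Rej}$ within $(1-\varepsilon)\ln m$. For some constant $c>0$, it is NP-hard to approximate it within $c\ln n$. Both statements also hold for $\mathrm{Rej}+C_{\max}$.* □

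The other two reductions start from a harder problem.

**Minimum Monotone Satisfying Assignment of depth three (MMSA₃)**

*Input:* A conjunction of *clauses*. Each clause is a disjunction of *terms*, and each term is a conjunction of unnegated variables. None of these is empty.

*Goal:* Find a satisfying truth assignment.

*Measure:* The number of true variables.

Dinur & Safra [6] proved that, for every $\delta>0$, it is NP-hard to approximate MMSA₃ within $2^{\log^{1-\delta}s}$ on formulas of size $s$. Since $\delta$ is arbitrary, a polynomial increase in size does not affect this statement.

For two unrelated machines, write the formula as a circuit with gates $1,\dots,G$ in topological order. There is one input gate for each variable. The other gates are OR and AND gates with two inputs, and gate $G$ is the output. Put
$$F=2G,\qquad K=6F^{5G+1},\qquad\eta=5F/K.$$

The time axis is again divided into slots. A *cell* is one machine during one slot. Only the cells listed below are open. Every other cell is filled by a rigid mandatory job that cannot run on the other machine.

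| Cell | $A_g$ | $A'_g$ | $B_g$ | $C_g$ | $D_g$ | $E_g$ |
|---|---|---|---|---|---|---|
| Machine | $M_1$ | $M_1$ | $M_1$ | $M_2$ | $M_2$ | $M_2$ |
| Length | $K^{3g}$ | $K^{3g+1}$ | $K^{3g+2}$ | $K^{3g+2}$ | $FK^{3g+2}$ | $K^{4G+4-g}$ |

The gates follow one another in time. An input gate $g$ has only the cell $E_g$. An OR gate has $A_g$ followed by $E_g$. An AND gate has $A_g,D_g,A'_g$ in this order, then one slot containing both $B_g$ and $C_g$, and finally $E_g$. We write $|Q|$ for the length of a cell $Q$.

The cells on $M_1$ grow rapidly with time, while the cells $E_g$ shrink rapidly. A job with a long window can therefore make substantial use of only its two end cells. We use such jobs as wires.

For a cell $S$ and a later cell $Q$, a *link* $S\to Q$ is a mandatory job whose window runs from the start of $S$ to the end of $Q$. Its processing time is $|Q|$ on the machine of $Q$ and $|S|/F$ on the machine of $S$. It is infinite on a machine that carries neither cell. The link is a *resident* of $Q$. The instance contains the following jobs.

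- An input gate $g$ has an optional job, which is the resident of $E_g$. It is rigid in the slot of $E_g$ and can only run on $M_2$.
- An OR gate $g$ with inputs $h,h'$ has the links $E_h\to A_g$, $E_{h'}\to A_g$ and $A_g\to E_g$. As an exception, the first two need only $|A_g|/2$ time units on $M_1$.
- An AND gate $g$ with inputs $h,h'$ has the links
$$E_h\to A_g,\quad A_g\to D_g,\quad D_g\to C_g,\quad E_{h'}\to A'_g,\quad B_g\to E_g.$$
The third is well defined because $|D_g|/F=|C_g|$. The gate also has a mandatory *coupling job*, the resident of $B_g$. Its window consists of the slots of $A'_g$ and $B_g$. It needs $|B_g|$ time units on $M_1$ and $|B_g|K/(K-1)$ on $M_2$.
- A mandatory *test job* is rigid in the slot of $E_G$ and can only run on $M_2$. It is not a resident.

The residents of each open cell fill it exactly when they are processed there. After multiplication by $K-1$, all times are integers of polynomial bit length. The coupling job cannot finish on its slower machine without help from the faster one. Jobs of this kind also appear in the reduction of Sitters [19].

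**Lemma 5.** *Rejecting the jobs of a set of variables leaves a feasible instance if and only if making exactly these variables true satisfies the circuit.*

*Proof.* (If): Start with all accepted residents in their own cells. We treat the true gates in order and vacate their cells $E_g$. For an input gate, rejection has already done this. At most $F$ links start at any cell $E_h$, so a vacated $E_h$ has room for all of them.

At a true OR gate, move the link from a true input $h$ into $E_h$. This frees half of $A_g$, which is enough for the link $A_g\to E_g$.

At a true AND gate, move both incoming links into their first cells. Next move the link $A_g\to D_g$ into $A_g$, and the link $D_g\to C_g$ into $D_g$. The coupling job can now complete a fraction $1/K$ in $A'_g$ and the rest in $C_g$. This frees $B_g$ for the link $B_g\to E_g$.

In the end $E_G$ is free for the test job. No job uses two cells of the same slot, so the schedule is feasible.

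(Only if): Consider a feasible schedule. Let $\varphi(Q)$ be the fraction of cell $Q$ that is not used by its residents.

We first show that a link $S\to Q$ completes at most a fraction $\eta$ outside $S$ and $Q$. Suppose that $S=E_h$. The other open cells of $M_1$ in its window precede $Q$ and have total length at most $2|Q|/K$. They account for a fraction of at most $4/K$. On $M_2$, the later cells $E_g$ have total length at most $2|S|/K$. All cells $C_g$ and $D_g$ together have length at most $K^{3G+3}\le|S|/K$. So the other cells of $M_2$ account for a fraction of at most $3F/K$. The sum is at most $\eta$. A link $B_g\to E_g$ has only the additional cell $C_g$, which accounts for at most $1/K$. The remaining links cannot use any additional cell.

A link $S\to Q$ completes at most a fraction $F\varphi(S)$ in $S$. With $f(y)=Fy+\eta$, we obtain
$$\varphi(Q)\le\max_S f(\varphi(S)),\tag{9}$$
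where the maximum is over the one or two links that reside in $Q$.

Now consider the coupling job of gate $g$, and put $\ell=|B_g|$. Let it spend $z_A,z_B,z_C$ time units in $A'_g,B_g,C_g$, respectively. It is completed, and it never runs on both machines at once. Hence
$$z_A+z_B+(1-1/K)z_C=\ell,\qquad z_B+z_C\le\ell.$$
It follows that $z_C\le Kz_A$ and that $\ell\,\varphi(B_g)=z_A+(1-1/K)z_C$. We also have $z_A\le\varphi(A'_g)\ell/K$ and $z_C\le\varphi(C_g)\ell$. This gives both
$$\varphi(B_g)\le\varphi(A'_g)\qquad\text{and}\qquad\varphi(B_g)\le\varphi(C_g)+1/K.\tag{10}$$

We claim that every false gate $g$ satisfies $\varphi(E_g)\le f^{(5g)}(0)$, where the superscript denotes iteration. A false input gate has $\varphi(E_g)=0$. At a false OR gate both inputs are false, and we apply (9) twice. At a false AND gate some input is false. From that input, (9) and (10) lead to $E_g$ in at most five steps, each bounded by an application of $f$. The claim follows by induction.

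If the output were false, we would have
$$\varphi(E_G)\le f^{(5G)}(0)\le\eta F^{5G}=5/6.$$
But the test job forces $\varphi(E_G)=1$. □

The instance has $O(G)$ jobs, so Lemma 5 yields the following result.

**Theorem 4.** *For every $\delta>0$, it is NP-hard to approximate $R2\,|\,r_j,\bar d_j,pmtn\,|\,\mathrm{Rej}$ within $2^{\log^{1-\delta}n}$. The same holds for $\mathrm{Rej}+C_{\max}$.* □

For open shops we use the formula directly. Equal terms in different clauses are regarded as distinct. There is one machine for each clause, one for each term, and one for each occurrence of a variable in a term. All slots and all nonzero operations have length 1. The time axis has three consecutive phases.

- Phase 1 has a slot $t_o$ for each occurrence $o$. Each variable has an optional job with this phase as its window. The job has an operation on the machine of each occurrence of the variable.
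- Phase 2 has two consecutive slots $h_T,h_T+1$ for each term $T$. Each clause has a mandatory job with this phase as its window. The job has an operation on the machine of the clause, and one on the machine of each of its terms.
- Phase 3 has consecutive slots $u_T,\dots,u_T+q$ for each term $T$ with occurrences $o_1,\dots,o_q$. They form the window of a mandatory term job, with operations on the machines $o_1,\dots,o_q$ and $T$.

Machine $o_i$ is open in the slots $t_{o_i}$, $u_T+i-1$ and $u_T+i$. Machine $T$ is open in $h_T$, $h_T+1$, $u_T$ and $u_T+q$. A clause machine is open in the slots $h_T$ of its terms. At all other times the machines are blocked.

Finally, we add mandatory *carrier* jobs with one operation each. The carrier on machine $o_i$ has the window from slot $t_{o_i}$ through slot $u_T+i-1$. The carrier on machine $T$ has the window from $h_T+1$ through $u_T$.

**Lemma 6.** *Rejecting the jobs of a set of variables leaves a feasible open shop instance if and only if making exactly these variables true satisfies the formula.*

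*Proof.* (If): Each accepted variable job runs its operations in the slots $t_o$. The other operations associated with a term $T$ are placed as follows.

| Operation | $T$ true | $T$ false |
|---|---|---|
| Carrier on $o_i$ | $t_{o_i}$ | $u_T+i-1$ |
| Term job on $o_i$ | $u_T+i-1$ | $u_T+i$ |
| Term job on $T$ | $u_T+q$ | $u_T$ |
| Carrier on $T$ | $u_T$ | $h_T+1$ |
| Clause job on $T$ | $h_T+1$ | $h_T$ |

Each clause job uses its clause machine in the slot $h_T$ of a true term. No job and no machine is used twice in one slot.

(Only if): Let $T$ be a false term, and let $o_i$ be an occurrence of a false variable in $T$. On machine $o_i$, the variable job fills slot $t_{o_i}$. So the carrier fills slot $u_T+i-1$, and the term job fills slot $u_T+i$.

The term job is rigid. During the first $i$ slots of its window, it can only work on the machines $o_1,\dots,o_{i-1}$ and $T$. It must therefore complete all these $i$ operations there. In particular, it fills slot $u_T$ on machine $T$. The carrier on $T$ then fills slot $h_T+1$, and the clause job fills slot $h_T$.

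If all terms of a clause were false, its job would be busy whenever its clause machine is open. It could not be completed. □

The construction has polynomial size, which gives the last entry of Table 1.

**Theorem 5.** *For every $\delta>0$, it is NP-hard to approximate $O\,|\,r_j,\bar d_j,pmtn\,|\,\mathrm{Rej}$ within $2^{\log^{1-\delta}n}$, even if all operations have length 0 or 1. The same holds for $\mathrm{Rej}+C_{\max}$.* □
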